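\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A Short Proof of the Limit Theory of ANOVA for High-dimensional
Non-stationary Time Series}
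\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2025) proved that a banded ANOVA statistic for high-dimensional
non-stationary time series is consistent, is asymptotically normal under the
null hypothesis, and can be calibrated by a wild bootstrap. We give a short,
self-contained proof of these results. Each observation is replaced by its
conditional expectation given a window of innovations, chosen so that the two
factors of every inner product in the statistic have disjoint windows. The
effect of resampling one innovation then obeys an exact product rule, from
which both the moment bound and the normal limit follow. The proof uses no
blocking and no auxiliary tuning parameter. It also needs less than the
original: four moments suffice, and the conditions on the bandwidths and on
the decay of dependence are weaker.
\end{abstract}

\section{Introduction}
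\label{sec.intro}

Consider $K$ independent time series $\bx_{t,k}\in\mathbf{R}^d$,
$t=1,\dots,T_k$, $k=1,\dots,K$. The mean $\bmu_k$ of the $k$-th series is
constant in time, while its other distributional features may change. The
analysis of variance (ANOVA) problem is to test
\begin{equation}
H_0:\ \bmu_1=\dots=\bmu_K\qquad\text{against}\qquad
H_1:\ \text{the means are not all equal},
\end{equation}
and we are interested in dimensions $d$ of the same order as the sample sizes.

For this problem \citet{Z25} introduced a statistic $\widehat R$ that keeps an
inner product $\bx_{s,k}^\top\bx_{t,k}$ only if the lag $|s-t|$ lies between two
bandwidths $B$ and $B_1$. The main theorem of that paper, Theorem 5.1, states
that $\widehat R$ is consistent for a squared distance between the means and is
asymptotically normal under $H_0$. Its companion, Theorem 5.2, justifies a
bootstrap.

The original proof has three stages. First, every product is split at a depth
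that depends on its lag, and the pieces are expanded into infinite series of
martingales, which are bounded case by case. Second, another expansion of this
kind approximates the products by their conditional expectations. Third, the
resulting sum is cut into big and small blocks and treated by Lindeberg's
method, which requires balancing three tuning parameters. The bootstrap needs a
further expansion, for products of four observations. The following example
suggests a shorter route.

\begin{example}
\label{ex.ma}
Let $\eps_t=\mathbf{u}_t+\mathbf{u}_{t-1}$, where the $\mathbf{u}_t$ are
independent standard normal vectors in $\mathbf{R}^d$. The product
$\eps_t^\top\eps_{t+1}$ has mean $d$, because both factors contain
$\mathbf{u}_t$. If $|s-t|\ge2$, the factors of $\eps_s^\top\eps_t$ share no
innovation, and this has two consequences. The product has mean $0$ and
standard deviation only $2\sqrt d$. Moreover, changing a single $\mathbf{u}_j$
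changes at most one factor, so the product responds as a linear form would.
\end{example}

\begin{remark}
The general case reduces to the situation of Example~\ref{ex.ma} in one step.
Replace each observation by its conditional expectation given the last $B$
innovations. Observations at lag $B$ or more then share no innovation. If
dependence decays with exponent $\alpha$, H\"older's inequality bounds the
normalized error of this replacement by $C\sqrt{dT}B^{-\alpha}$, where $T$ is
the sample size. The bound is crude, but it is $o(1/T)$ under the hypotheses of
\citet{Z25}.
\end{remark}

After this reduction, one formula, \eqref{eq.rule} below, describes the effect
of resampling an innovation. Inserted into the Efron--Stein inequality, it
gives the moment bound. Inserted into the derivative of the characteristic
function, it gives the normal limit. We use no result of \citet{Z25} and no
central limit theorem. Apart from elementary inequalities, the tools are
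Burkholder's inequality, martingale convergence, and the theorems of L\'evy and
P\'olya on weak convergence.

Section~\ref{sec.lit} records the origin of the ideas we use, and
Section~\ref{sec.setting} recalls the test. Sections~\ref{sec.quad} and
\ref{sec.test} state the results on quadratic forms and on the test, numbered
like their counterparts in \citet{Z25}. Section~\ref{sec.conc} concludes.
Complete proofs are in Appendices~\ref{app.quad} and \ref{app.test}.

\textbf{Notation:} We write $|\cdot|_2$, $|\cdot|_\infty$ and $|\cdot|_F$ for
the Euclidean, maximum and Frobenius norms, and $\|X\|_p=(\E|X|^p)^{1/p}$. The
exponent $M\ge4$ is fixed, and for a random vector $\by\in\mathbf{R}^d$ we use
the norm
\[
\|\by\|_\star=\sup_{|\mathbf{a}|_2=1}\|\mathbf{a}^\top\by\|_M .
\]
The letters $C$ and $c$ denote positive constants, not always the same, that do
not depend on the sample sizes, the dimension, the bandwidths or any index. The
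relation $a\asymp b$ means $cb\le a\le Cb$. Limits are taken as the sample
sizes grow, and $\Phi$ is the standard normal distribution function.

\section{Related literature}
\label{sec.lit}

\textbf{High-dimensional mean tests.} Tests based on inner products of
independent observations were developed by \citet{BS96}, \citet{CQ10} and
\citet{CLZ19}. For time series, \citet{WS20} and \citet{ZCQ25} removed the
products with small lags. The two-bandwidth statistic, the dependence condition
and the theorems reproved here are due to \citet{Z25}, whose bootstrap builds
on \citet{S10} and \citet{ZPP24}. We know of no other proof of these theorems.
The sequel \citet{Z26} treats independence testing, and its Theorem 3.1 again
approximates whole products by conditional expectations.

\textbf{Quadratic forms of time series.} Measuring dependence by resampling one
innovation, and bounding martingale projections in this way, goes back to
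\citet{W05}. Replacing each factor of a quadratic form by an $m$-dependent
approximation is a device of \citet{LW10} for scalar stationary processes.
\citet{HWF25} combine it with blocking for high-dimensional linear processes.
\citet[Lemma E.1]{LYZ25} use resampling to bound quadratic forms in two given
coordinates of a non-stationary process. Adding such bounds over the
coordinates gives a factor $d$, whereas ANOVA requires $\sqrt d$.

\textbf{Functions of independent variables.} Lemma~\ref{lem.es} is a well-known
$L^p$ form of the inequality of \citet{ES81}; see \citet{BBLM05} for sharper
forms. Deriving a normal limit from a differential equation for the
characteristic function is the method of \citet{St72} and \citet{T80}. The
resampling identity that we feed into this equation is a fixed-order version of
the one in \citet{C08}; see also \citet{CR10} and \citet{D18}. None of these
tools is new. Our contribution is to observe that, with windows of length $B$,
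they apply to the statistic directly and replace all three stages of the
original proof.

\section{Setting and Methodology}
\label{sec.setting}

This section recalls the procedure of \citet{Z25}, which we do not modify.

\subsection{The test statistic}

Write $\bx_{t,k}=\bmu_k+\eps_{t,k}$ with $\E\eps_{t,k}=0$, and let
$T_\circ=\min_kT_k$. For integers $1\le B<B_1<T_\circ$, the set
\[
\mathcal{P}_k=\{(s,t)\in\{1,\dots,T_k\}^2:\ B\le|s-t|\le B_1\}
\]
has $V_k=(2T_k-B-B_1)(B_1-B+1)$ elements. With $\bar\bx_k$ the $k$-th sample
mean, the statistic is $\widehat R=\sum_{k=2}^K\widehat R_k$, where
\begin{equation}
\sqrt d\,\widehat R_k=\frac1{V_k}\sum_{(s,t)\in\mathcal{P}_k}\bx_{s,k}^\top\bx_{t,k}
+\frac1{V_1}\sum_{(s,t)\in\mathcal{P}_1}\bx_{s,1}^\top\bx_{t,1}
-2\,\bar\bx_k^\top\bar\bx_1 .
\label{eq.R}
\end{equation}
Its null distribution is described in terms of
\begin{equation}
U_k=\sum_{(s,t)\in\mathcal{P}_k}\eps_{s,k}^\top\eps_{t,k},\qquad
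S_k=\frac{V_k\sqrt d}{\lambda_k\sqrt{T_\circ(B_1-B)}},\qquad
\nu^2=\sum_{k=1}^K\Var\Big(\frac{U_k}{S_k}\Big),
\label{eq.nu}
\end{equation}
where $\lambda_1=K-1$ and $\lambda_k=1$ for $k\ge2$. The number $\nu^2$ is
called $\Var(\zeta)$ in \citet{Z25}.

\subsection{The second-order wild bootstrap}

Let $\cK$ be a kernel as in Definition~\ref{def.kernel} and let $H>0$.
Independently of the data, and independently for different $k$, draw centered
jointly normal multipliers with
$\E[\varepsilon^*_{s,k}\varepsilon^*_{t,k}]=\cK((s-t)/H)$. With residuals
$\widehat\eps_{t,k}=\bx_{t,k}-\bar\bx_k$, one bootstrap replicate is
\begin{equation}
\widehat S^*=\sum_{k=1}^K\sum_{t=1}^{T_k}\widehat\theta_{t,k}\,\varepsilon^*_{t,k},
\qquad
\widehat\theta_{t,k}=\frac2{S_k}\sum_{s<t:\ (s,t)\in\mathcal{P}_k}
\widehat\eps_{t,k}^\top\widehat\eps_{s,k}.
\label{eq.boot}
\end{equation}
The test compares $\sqrt{T_\circ(B_1-B)}\,\widehat R$ with an upper quantile of
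$\widehat S^*$ under $\PP^*$, the conditional probability given the data.

\section{Analysis of quadratic forms}
\label{sec.quad}

This section concerns a single series $\eps_1,\dots,\eps_T$.

\subsection{Short-range dependence}

Let $e_j$, $j\in\mathbf{Z}$, be independent random elements, whose laws may
differ, and let $(e_j^\dagger)$ be an independent copy of this sequence. For a
function $F$ of $(e_j)$, let $F^{[j]}$ be its value after $e_j$ is replaced by
$e_j^\dagger$, and put
\[
\Delta_jF=F-F^{[j]}.
\]
Suppose that $\eps_t=g_{t,T}(\dots,e_{t-1},e_t)\in\mathbf{R}^d$ for measurable
maps $g_{t,T}$, and set $\delta_s=\sup_t\|\Delta_{t-s}\eps_t\|_\star$. Thus
$\delta_s=0$ for $s<0$.

\begin{definition}[\citealp{Z25}]
\label{def.srd}
For $\alpha>1$, the process $(\eps_t)$ is \emph{$(M,\alpha)$-short-range
dependent} if, for all $t$ and all $s\ge0$,
\[
\E\eps_t=0,\qquad\|\eps_t\|_\star\le C,\qquad
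\sum_{j\ge s}\delta_j\le C(1+s)^{-\alpha}.
\]
\end{definition}

\subsection{Moments, Gaussian approximation and variance estimation}

In the rest of this section $(\eps_t)$ satisfies Definition~\ref{def.srd} with
$M\ge4$, and $b=(b_{st})$ is a real $T\times T$ matrix with $b_{st}=0$ for
$|s-t|<B$. Define
\begin{equation}
U=\sum_{s,t=1}^Tb_{st}\,\eps_s^\top\eps_t,\qquad Q=U-\E U,\qquad
\tau=\sqrt{dT}\,B^{-\alpha}.
\label{eq.U}
\end{equation}

\begin{theorem}
\label{thm.moment}
We have $\|U\|_{M/2}+\|Q\|_{M/2}\le C(1+\tau)\sqrt d\,|b|_F$.
\end{theorem}

The normal limit also requires an upper bandwidth.

\begin{theorem}
\label{thm.clt}
Suppose that $|b_{st}|\le1$, that $b_{st}=0$ for $|s-t|>B_1$, where
$B<B_1=o(T)$, and that $\tau\to0$. Let $S\asymp\sqrt{Td(B_1-B)}$ and
$v=\Var(Q/S)$, and let $X$ be either $U/S$ or $Q/S$. Then $v\le C$, and for all
real $u$,
\begin{equation}
\big|\E\ee^{\ii uX}-\ee^{-vu^2/2}\big|
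\le C(|u|+|u|^3)\big(\tau+\sqrt{B_1/T}\big).
\label{eq.cf}
\end{equation}
If moreover $v\ge c$, then $\sup_x|\PP(X\le x)-\Phi(x/\sqrt v)|\to0$.
\end{theorem}

The variance $v$ can be estimated with a kernel of the following type.

\begin{definition}
\label{def.kernel}
A \emph{kernel} is an even, integrable, continuously differentiable function
$\cK:\mathbf{R}\to[0,\infty)$ that is non-increasing on $[0,\infty)$, satisfies
$\cK(0)=1$, and has a non-negative integrable Fourier transform.
\end{definition}

By Fourier inversion, the matrices $(\cK((s-t)/H))_{s,t}$ are positive
semi-definite.

\begin{theorem}
\label{thm.var}
In the setting of Theorem~\ref{thm.clt}, with no lower bound on $v$, let $\cK$
be a kernel and suppose that $B^2/H\to0$ and $B_1H/\sqrt T\to0$. Put
$\theta_t=S^{-1}\sum_{s<t}(b_{st}+b_{ts})\,\eps_t^\top\eps_s$. Then
\begin{equation}
\Big\|\sum_{s,t=1}^T\cK\Big(\frac{s-t}H\Big)\theta_s\theta_t-v\Big\|_{M/4}
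=O\Big(\frac{B^2}H+\frac{B_1H}{\sqrt T}+\tau\Big).
\label{eq.var}
\end{equation}
\end{theorem}

\begin{remark}
In Section 4 of \citet{Z25} one always has $d\asymp T$ and $T^{2/\alpha}=o(B)$,
so that $\tau=o(1/T)$. Hence Theorem~\ref{thm.moment} gives the bound on
$\|Q\|_{M/2}$ stated there, without its two remainder terms, and
Theorem~\ref{thm.clt} contains its namesake. For $B_1\asymp T^{\kappa_2}$ with
$\kappa_2<1/6$ and $H\asymp T^{1/3}\log T$, the right side of \eqref{eq.var} is
$O(T^{\kappa_2-1/6}\log T)$, so Theorem~\ref{thm.var} contains its namesake as
well. The original Theorem 4.2 has a second, auxiliary inequality on
conditional expectations of products. We neither need nor reprove it.
\end{remark}

\section{Asymptotic theory for the test}
\label{sec.test}

We return to the $K$ samples of Section~\ref{sec.setting}.

\textbf{Assumptions:}
\begin{enumerate}
\item Each series $(\eps_{t,k})_t$ is $(M,\alpha)$-short-range dependent with
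$M\ge4$, and the $K$ sequences of innovations are independent.
\item $K=O(1)$, $\max_kT_k\asymp T_\circ\asymp d$, and
$\max_k|\bmu_k|_\infty=O(1)$.
\item $T_\circ=o(B^\alpha)$ and $B<B_1=o(\sqrt{T_\circ})$.
\item $\nu^2\ge c$ for all large $T_\circ$.
\end{enumerate}

\begin{theorem}
\label{thm.main}
Under Assumptions 1--4,
\begin{equation}
\Big\|\widehat R-\frac1{\sqrt d}\sum_{k=2}^K|\bmu_k-\bmu_1|_2^2\Big\|_{M/2}
=O\big(T_\circ^{-1/2}\big).
\label{eq.cons}
\end{equation}
If $H_0$ holds as well, then
\begin{equation}
\sup_{x\in\mathbf{R}}\Big|\PP\Big(\sqrt{T_\circ(B_1-B)}\,\widehat R\le x\Big)
-\Phi(x/\nu)\Big|\to0 .
\label{eq.null}
\end{equation}
\end{theorem}

The bootstrap reproduces this limit whether or not $H_0$ is true.

\begin{theorem}
\label{thm.boot}
Under Assumptions 1--4, if $B^2/H\to0$ and $B_1H/\sqrt{T_\circ}\to0$, then
\[
\sup_{x\in\mathbf{R}}\big|\PP^*(\widehat S^*\le x)-\Phi(x/\nu)\big|\to0
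\quad\text{in probability}.
\]
\end{theorem}

\begin{remark}
The conclusions, and Assumptions 2 and 4, are those of
\citet{Z25}.\footnote{We correct evident misprints. The summand in Definition
4.1 there should be $\delta_j$. The last terms of Assumption 4, of $\Var(\zeta)$
and of the bootstrap statistic refer to the first sample. The rejection rule
needs the factor $\sqrt{T_\circ(B_1-B)}$.} That paper further requires $M>8$,
$\alpha>14$, $H\asymp T_\circ^{1/3}\log T_\circ$, and
\[
B\asymp T_\circ^{\kappa_1},\qquad B_1\asymp T_\circ^{\kappa_2},\qquad
\frac2\alpha<\kappa_1<\kappa_2<\frac16,\qquad\kappa_2>\frac4{2\alpha-3}.
\]
These conditions give $T_\circ B^{-\alpha}=o(1/T_\circ)$,
$B^2=o(T_\circ^{1/3})$ and $B_1H=o(\sqrt{T_\circ})$. They therefore imply ours,
and both original theorems follow in full. For Theorem~\ref{thm.main} it is now
enough that $1/\alpha<\kappa_1<\kappa_2<1/2$, which is possible for every
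$\alpha>2$.
\end{remark}

\section{Conclusion}
\label{sec.conc}

The lower bandwidth was introduced to reduce the bias of the ANOVA statistic.
It also allows the two factors of each product to be treated as functions of
disjoint sets of innovations. Each innovation then has an influence of order
$T^{-1/2}$ on the normalized quadratic form, and the upper bandwidth makes the
influences of distant innovations independent. The first fact gives the moment
bound, and the two together give the normal limit.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the results in Section~\ref{sec.quad}}
\label{app.quad}

We take $b$ symmetric. This is no loss, since passing to $(b+b^\top)/2$
preserves $U$, $\theta_t$ and the hypotheses, and does not increase $|b|_F$.
For random vectors $\by,\bz\in\mathbf{R}^d$,
\begin{align}
\|\by^\top\bz\|_{M/2}&\le d\,\|\by\|_\star\|\bz\|_\star&&\text{always},
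\label{eq.dep}\\
\|\by^\top\bz\|_{M}&\le\sqrt d\,\|\by\|_\star\|\bz\|_\star
&&\text{if $\by$ and $\bz$ are independent}.
\label{eq.ind}
\end{align}
The first bound is H\"older's inequality in each coordinate. For the second,
conditioning on $\bz$ gives $\|\by^\top\bz\|_M\le\|\by\|_\star\|\,|\bz|_2\|_M$,
and $\|\,|\bz|_2\|_M^2=\|\bz^\top\bz\|_{M/2}\le d\|\bz\|_\star^2$ by the first.

Let $\cF_j=\sigma(e_i:i\le j)$. We use the inequality of \citet{B73} in the
form $\|\sum_jD_j\|_p^2\le C_p\sum_j\|D_j\|_p^2$, valid for martingale
differences $D_j$ and $p\ge2$.

\begin{lemma}
\label{lem.es}
Let $p\ge2$, let $F\in L^p$ be a function of $(e_j)_{j\le T}$, and put
$D_j=\E[\Delta_jF\mid\cF_j]$. The $D_j$ are martingale differences with sum
$F-\E F$, and
\begin{equation}
\|F-\E F\|_p^2\le C_p\sum_j\|\Delta_jF\|_p^2 .
\label{eq.es}
\end{equation}
In particular, if $\|\Delta_jF\|_p\le\sum_t\delta_{t-j}|a_t|$ for all $j$, where
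$a\in\mathbf{R}^T$, then $\|F-\E F\|_p\le C|a|_2$.
\end{lemma}

\begin{proof}
By independence, $D_j=\E[F\mid\cF_j]-\E[F\mid\cF_{j-1}]$. These differences sum
to $F-\E F$ in $L^p$, by martingale convergence and the zero--one law.
Burkholder's inequality and $\|D_j\|_p\le\|\Delta_jF\|_p$ give \eqref{eq.es}.
Finally, $\sum_j(\sum_t\delta_{t-j}|a_t|)^2\le(\sum_s\delta_s)^2|a|_2^2$ by the
Cauchy--Schwarz inequality.
\end{proof}

Define the windows and the truncated observations
\[
I_t=\{t-B+1,\dots,t\},\qquad\gam_t=\E[\eps_t\mid e_i,\ i\in I_t].
\]
Conditional expectation does not increase $\|\cdot\|_\star$, so $\E\gam_t=0$
and $\|\gam_t\|_\star\le C$.

\begin{lemma}
\label{lem.lin}
We have $\|\Delta_j\gam_t\|_\star\le\delta_{t-j}$ and
$\|\eps_t-\gam_t\|_\star\le CB^{-\alpha}$. For every $a\in\mathbf{R}^T$,
\begin{equation}
\Big\|\sum_ta_t\eps_t\Big\|_\star+\Big\|\sum_ta_t\gam_t\Big\|_\star\le C|a|_2 .
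\label{eq.lin}
\end{equation}
\end{lemma}

\begin{proof}
If $j\notin I_t$, then $\Delta_j\gam_t=0$. Otherwise $\Delta_j\gam_t$ is the
conditional expectation of $\Delta_j\eps_t$ given $e_j^\dagger$ and
$(e_i)_{i\in I_t}$. This proves the first bound. Enlarging the window one
innovation at a time gives
\[
\eps_t-\gam_t=\sum_{j\le t-B}\E[\Delta_j\eps_t\mid e_j,\dots,e_t],
\]
whose norm is at most $\sum_{s\ge B}\delta_s\le CB^{-\alpha}$. For
\eqref{eq.lin}, apply the last claim of Lemma~\ref{lem.es} to the inner product
of either sum with a fixed unit vector.
\end{proof}

The next lemma is the core of the proof. Let
\[
\widetilde U=\sum_{s,t}b_{st}\,\gam_s^\top\gam_t,\qquad
r_t=\Big(\sum_sb_{st}^2\Big)^{1/2}.
\]

\begin{lemma}
\label{lem.core}
We have $\E\widetilde U=0$,
\[
\|U-\widetilde U\|_{M/2}\le C\tau\sqrt d\,|b|_F,\qquad\text{and}\qquad
\|\Delta_j\widetilde U\|_M\le C\sqrt d\sum_t\delta_{t-j}\,r_t .
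\]
\end{lemma}

\begin{proof}
By symmetry,
$U-\widetilde U=\sum_t(\eps_t-\gam_t)^\top\sum_sb_{st}(\eps_s+\gam_s)$. By
\eqref{eq.dep} and Lemma~\ref{lem.lin}, its $L^{M/2}$ norm is at most
$CdB^{-\alpha}\sum_tr_t\le CdB^{-\alpha}\sqrt T\,|b|_F$, which is the first
bound.

If $b_{st}\ne0$, then $I_s$ and $I_t$ are disjoint. Hence
$\E[\gam_s^\top\gam_t]=0$, and resampling $e_j$ changes at most one of
$\gam_s,\gam_t$. The product rule therefore holds with no second-order term:
\begin{equation}
\Delta_j\widetilde U=2\sum_{t:\ j\in I_t}(\Delta_j\gam_t)^\top\sum_sb_{st}\gam_s .
\label{eq.rule}
\end{equation}
For each $t$, the vector $\Delta_j\gam_t$ is a function of $e_j^\dagger$ and the
innovations inside $I_t$, while $\sum_sb_{st}\gam_s$ is a function of the
innovations outside $I_t$. The two are independent, so \eqref{eq.ind} and
Lemma~\ref{lem.lin} bound the $t$-th term in $L^M$ by
$C\sqrt d\,\delta_{t-j}r_t$.
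\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.moment}]
Lemmas~\ref{lem.es} and \ref{lem.core} give
$\|\widetilde U\|_M\le C\sqrt d\,|b|_F$. Add the bound on $U-\widetilde U$, and
note that $\|Q\|_{M/2}\le2\|U\|_{M/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.clt}]
Put $W=\widetilde U/S$ and $\sigma^2=\E W^2$. The variable $W$ depends on at
most $2T$ innovations, and $j$ ranges over their indices. Since
$r_t^2\le4(B_1-B)$, we have $\sqrt d\,r_t\le CS/\sqrt T$, and
Lemma~\ref{lem.core} gives
\[
\|\Delta_jW\|_4\le CT^{-1/2},\qquad\|X-W\|_2\le C\tau .
\]
By \eqref{eq.es}, $\sigma^2\le C$. Consequently $v\le C$ and
\begin{equation}
|v-\sigma^2|\le C\tau .
\label{eq.vs}
\end{equation}

Let $D_j=\E[\Delta_jW\mid\cF_j]$, so that $W=\sum_jD_j$, and set
\[
G=\sum_jD_j\,\Delta_jW .
\]
Then $\E G=\sum_j\E D_j^2=\sigma^2$. By \eqref{eq.rule}, $\Delta_jW$ involves
only $e_j^\dagger$ and the $e_i$ with $|i-j|<2B_1$. The same is true of $D_j$,
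which is obtained by integrating out some of these variables. Thus two terms of
$G$ are independent when their indices differ by $4B_1$ or more. Each term has
$L^2$ norm at most $C/T$, so
\begin{equation}
\Var(G)\le CB_1/T .
\label{eq.G}
\end{equation}

Now let $\varphi(u)=\E\ee^{\ii uW}$. The variable $D_j$ integrates to zero over
$e_j$, and $W^{[j]}=W-\Delta_jW$ does not involve $e_j$. Hence
$\E[D_j\ee^{\ii uW^{[j]}}]=0$, and
\[
\varphi'(u)=\ii\sum_j\E\big[D_j\ee^{\ii uW}\big]
=\ii\sum_j\E\big[D_j\ee^{\ii uW}(1-\ee^{-\ii u\Delta_jW})\big].
\]
As $|1-\ee^{-\ii x}-\ii x|\le x^2/2$ for real $x$, it follows that
\[
\big|\varphi'(u)+u\,\E[G\ee^{\ii uW}]\big|
\le\frac{u^2}2\sum_j\E\big[|D_j|(\Delta_jW)^2\big]\le\frac{Cu^2}{\sqrt T}.
\]
By \eqref{eq.G}, the function $h(u)=\varphi'(u)+\sigma^2u\varphi(u)$ therefore
satisfies $|h(u)|\le C(|u|+u^2)\sqrt{B_1/T}$. Solving this linear differential
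equation with $\varphi(0)=1$ yields
\[
\big|\varphi(u)-\ee^{-\sigma^2u^2/2}\big|
=\Big|\int_0^u\ee^{-\sigma^2(u^2-y^2)/2}h(y)\,\mathrm{d}y\Big|
\le C(u^2+|u|^3)\sqrt{B_1/T}.
\]
Replacing $W$ by $X$ and $\sigma^2$ by $v$ costs at most $C(|u|+u^2)\tau$. This
proves \eqref{eq.cf}.

Finally, suppose $c\le v\le C$. Every subsequence has a further subsequence
along which $v\to v_\infty>0$. Along it, $X$ converges in law to the centered
normal distribution with variance $v_\infty$, by L\'evy's continuity theorem.
The limit has a continuous distribution function, so by P\'olya's theorem both
$\PP(X\le x)$ and $\Phi(x/\sqrt v)$ converge to it uniformly in $x$.
\end{proof}

Theorem~\ref{thm.main} needs nothing more from this appendix. The next proof is
used only for the bootstrap.

\begin{proof}[Proof of Theorem~\ref{thm.var}]
Define a seminorm on $\mathbf{R}^T$ by
$N(y)^2=\sum_{s,t}\cK((s-t)/H)y_sy_t$. The rows of the kernel matrix have sums
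at most $1+H\int\cK\le CH$, so $N(y)^2\le CH|y|_2^2$. For random $y$ this gives
\begin{equation}
\|N(y)\|_{M/2}\le C\sqrt{HT}\,\max_t\|y_t\|_{M/2}.
\label{eq.N}
\end{equation}
Let $\widetilde\theta_t=2S^{-1}\gam_t^\top\sum_{s\le t-B}b_{st}\gam_s$, so that
$W=\sum_t\widetilde\theta_t$. By \eqref{eq.ind} and \eqref{eq.lin},
$\|\widetilde\theta_t\|_M\le CT^{-1/2}$.

If $s\le t-B$, then $\E[\widetilde\theta_s\widetilde\theta_t]=0$, because
$\gam_t$ is centered and independent of $\cF_{t-B}$, and all other factors are
$\cF_{t-B}$-measurable. Since $|1-\cK(x)|\le C|x|$,
\[
\big|\E N(\widetilde\theta)^2-\sigma^2\big|
\le\sum_{|s-t|<B}\frac{C|s-t|}H\cdot\frac1T\le\frac{CB^2}H .
\]
Resampling $e_j$ changes $\widetilde\theta_t$ only if $j\le t<j+2B_1$. The
affected products $\widetilde\theta_s\widetilde\theta_t$ have total kernel
weight at most $CB_1H$, and each has $L^{M/2}$ norm at most $C/T$, both before
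and after resampling. So $\|\Delta_j(N(\widetilde\theta)^2)\|_{M/2}\le CB_1H/T$,
and \eqref{eq.es} gives
\begin{equation}
\big\|N(\widetilde\theta)^2-\sigma^2\big\|_{M/2}
\le C\big(B^2/H+B_1H/\sqrt T\big).
\label{eq.Ntilde}
\end{equation}
In particular $\|N(\widetilde\theta)\|_M\le C$.

It remains to undo the truncation. By \eqref{eq.dep} and Lemma~\ref{lem.lin},
$\|\eps_t^\top\eps_s-\gam_t^\top\gam_s\|_{M/2}\le CdB^{-\alpha}$. Hence
\[
\|\theta_t-\widetilde\theta_t\|_{M/2}\le C(B_1-B)dB^{-\alpha}/S
\le C\tau\sqrt{B_1}/T ,
\]
and \eqref{eq.N} gives
$\|N(\theta-\widetilde\theta)\|_{M/2}\le C\tau\sqrt{B_1H/T}\le C\tau$. The
triangle inequality for $N$ and H\"older's inequality now yield
$\|N(\theta)^2-N(\widetilde\theta)^2\|_{M/4}\le C\tau$. Together with
\eqref{eq.vs} and \eqref{eq.Ntilde}, this proves \eqref{eq.var}.
\end{proof}

\section{Proofs of the results in Section~\ref{sec.test}}
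\label{app.test}

Each $U_k$ has the form \eqref{eq.U}, with $b$ the indicator of $\mathcal{P}_k$.
Assumptions 2 and 3 give $\tau\to0$, $|b|_F^2=V_k\asymp T_k(B_1-B)$ and
$S_k\asymp\sqrt{T_kd(B_1-B)}$. The results of Section~\ref{sec.quad} thus apply
to each sample.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $w_{t,k}=\#\{s:(s,t)\in\mathcal{P}_k\}/V_k$. These weights sum to one over
$t$ and are at most $2/(2T_k-B-B_1)\le1/(T_k-B_1)$. Hence
\[
\sum_t\Big(w_{t,k}-\frac1{T_k}\Big)^2=\sum_tw_{t,k}^2-\frac1{T_k}
\le\frac1{T_k-B_1}-\frac1{T_k}\le\frac{CB_1}{T_\circ^2}.
\]
By \eqref{eq.lin}, the averages $\bar\eps_k=T_k^{-1}\sum_t\eps_{t,k}$ and
$\check\eps_k=\sum_tw_{t,k}\eps_{t,k}$ satisfy
\begin{equation}
\|\bar\eps_k\|_\star\le CT_\circ^{-1/2},\qquad
\|\check\eps_k-\bar\eps_k\|_\star\le C\sqrt{B_1}/T_\circ .
\label{eq.avg}
\end{equation}
Substituting $\bx_{t,k}=\bmu_k+\eps_{t,k}$ in \eqref{eq.R} gives
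\begin{equation}
\sqrt d\,\widehat R_k=|\bmu_k-\bmu_1|_2^2+\frac{U_k}{V_k}+\frac{U_1}{V_1}
+2(\bmu_k-\bmu_1)^\top(\bar\eps_k-\bar\eps_1)+2\rho_k,
\label{eq.expand}
\end{equation}
where
\[
\rho_k=\bmu_k^\top(\check\eps_k-\bar\eps_k)+\bmu_1^\top(\check\eps_1-\bar\eps_1)
-\bar\eps_k^\top\bar\eps_1 .
\]
Since $|\bmu_k|_2\le C\sqrt d$ and the samples are independent, \eqref{eq.avg}
and \eqref{eq.ind} give $\|\rho_k\|_M\le C\sqrt{dB_1}/T_\circ$.

\textbf{1. Proof of \eqref{eq.cons}.} Theorem~\ref{thm.moment} gives
$\|U_k/V_k\|_{M/2}\le C\sqrt{d/V_k}$. With \eqref{eq.avg} and the bound on
$\rho_k$, every random term on the right of \eqref{eq.expand} has $L^{M/2}$
norm at most $C\sqrt{d/T_\circ}$. Divide by $\sqrt d$ and sum over $k$.

\textbf{2. Proof of \eqref{eq.null}.} Under $H_0$, summing \eqref{eq.expand}
over $k=2,\dots,K$ gives
\[
\Big\|\sqrt{T_\circ(B_1-B)}\,\widehat R-\sum_{k=1}^K\frac{U_k}{S_k}\Big\|_M
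\le2\sqrt{\frac{T_\circ B_1}d}\sum_{k=2}^K\|\rho_k\|_M
\le\frac{CB_1}{\sqrt{T_\circ}}\to0 .
\]
The variables $U_k/S_k$ are independent, and each satisfies \eqref{eq.cf}.
Multiplying their characteristic functions, we obtain for every $u$
\[
\E\exp\Big(\ii u\sqrt{T_\circ(B_1-B)}\,\widehat R\Big)-\ee^{-\nu^2u^2/2}\to0 .
\]
As $c\le\nu^2\le C$, the last paragraph of the proof of Theorem~\ref{thm.clt}
turns this into \eqref{eq.null}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.boot}]
Given the data, $\widehat S^*$ is centered normal with variance
$\widehat\nu^2=\sum_kN(\widehat\theta_{\cdot,k})^2$. Since $\nu^2\ge c$, it
suffices to show that $\widehat\nu^2-\nu^2\to0$ in probability.

Fix $k$, drop it from the notation, and let $\theta_t$ be the quantity
$\widehat\theta_t$ of \eqref{eq.boot} computed from the true errors. By
Theorem~\ref{thm.var}, $N(\theta)^2-\Var(U/S)\to0$ in probability, and
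$\Var(U/S)\le C$. As $N$ is a seminorm, we only need
$N(\widehat\theta-\theta)\to0$ in probability.

Split $\eps_t^\top\bar\eps=T^{-1}\sum_s\eps_t^\top\eps_s$ according to whether
$|s-t|<B$. Apply \eqref{eq.dep} to each near term and Theorem~\ref{thm.moment}
to the sum of the far terms. Since $d\asymp T$,
\[
\|\eps_t^\top\bar\eps\|_{M/2}\le C\big(Bd+\sqrt{dT}\big)/T\le CB .
\]
Averaging over $t$ gives the same bound for $\bar\eps^\top\bar\eps$, and hence
for
\[
\widehat\eps_t^\top\widehat\eps_s-\eps_t^\top\eps_s
=\bar\eps^\top\bar\eps-\eps_t^\top\bar\eps-\eps_s^\top\bar\eps .
\]
Therefore
$\|\widehat\theta_t-\theta_t\|_{M/2}\le CB(B_1-B)/S\le CB\sqrt{B_1}/T$, and
\eqref{eq.N} yields
\[
\|N(\widehat\theta-\theta)\|_{M/2}^2\le\frac{CB^2B_1H}T
\le C\,\frac{B^2}H\Big(\frac{B_1H}{\sqrt T}\Big)^2\to0 .\qedhere
\]
\end{proof}

\end{document}
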